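\documentclass[oneside,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,noline]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lieg}{\mathfrak{g}}
\newcommand{\lieh}{\mathfrak{h}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Simplifying $D$-Optimal Subsampling]{How Far Can $D$-Optimal Subsampling for Normal Covariates Be Simplified?}
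\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multiple linear regression with $d$ centered normal covariates, the $D$-optimal continuous subsampling design of proportion $\alpha$ accepts the units with largest Mahalanobis distance. This rule stores $d(d+1)/2$ numbers. We study what rules that store fewer numbers can guarantee in the worst case over all covariance matrices. A semialgebraic acceptance rule with $s\geq1$ real parameters, however they are tuned, cannot guarantee more than the Mahalanobis rule applied to $r$ covariates, where $r\leq d$ is maximal with $\lfloor (r+1)^2/4\rfloor\leq s$. For fixed $d$ and $\alpha\to0$, this bound is attained by replacing the ellipsoid with two hyperboloids. Hence the best guaranteed efficiency tends to one if $s\geq\lfloor (d+1)^2/4\rfloor$, and to zero otherwise. For fixed $\alpha$ and $s\leq d(d+1)/2$, the best guaranteed increase in log-determinant over uniform subsampling is of order $s^{1/4}$. An upper bound of order $b^{1/4}$ holds for arbitrary measurable rules specified by $b$ bits, $9\leq b\leq d^2$, already for condition numbers at most $17d/\sqrt b$.
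\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A subsampling method for massive data has to inspect every unit, so its selection rule should be simple. It should also find informative units. The second aim is the subject of the theory of bounded designs, developed by \cite{wynn}, \cite{fedorov}, and \cite{sahm}. For multiple linear regression with elliptically distributed covariates, \cite{gs} show that the $D$-optimal subsampling design accepts the units with largest Mahalanobis distance from the mean. For normal covariates, this rule also appears in \cite{riquelme} and \cite{pw}. \cite{yang} compute nearly optimal subdata for a given data set by means of bounded designs.

All these methods work with a full covariance or information matrix. Because evaluating all Mahalanobis distances has the same order of cost as least squares on the full data, \citet[Section~5.4]{gs} propose a simplified method which uses only the $d$ variances. The IBOSS method of \cite{iboss} likewise needs only thresholds for the single covariates. In the simulations of \cite{gs}, the simplified method loses most of its advantage over uniform subsampling under moderate correlation. This leaves open whether some other rule of the same size would avoid the loss.

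Distances of Mahalanobis type can be approximated by random projections, see \cite{drineas}. The closest lower bounds that we know of concern such approximations. \cite{andoni} show that a sketch of a positive semidefinite quadratic form with relative error $\varepsilon$ requires order $d/\varepsilon^2$ bits, and \cite{haghifam} bound the number of observations needed to estimate a Mahalanobis norm. These results do not settle the design problem, since a good acceptance rule need not approximate the distance. Indeed, our asymptotically optimal rule uses an indefinite quadratic form.

In the present work, we consider continuous subsampling designs for centered normal covariates, and we judge a family of rules by its worst case over the covariance matrix. We prove a bound on the information for every semialgebraic family with $s$ real parameters, valid for all $d\geq2$ and all proportions $\alpha$. We then construct a rule which attains the bound for fixed $d$ as $\alpha\to0$. In this limit, exactly $\lfloor(d+1)^2/4\rfloor$ parameters, about half of the covariance matrix, are necessary and sufficient for full efficiency. With $d$ parameters, the best guarantee corresponds to optimal subsampling on about $2\sqrt d$ covariates, whereas the simplified method guarantees no more than optimal subsampling on one. For fixed $\alpha$ and large $s$, we determine the best guaranteed increase in log-determinant up to a factor $2^{1/4}$. A second bound covers arbitrary measurable rules with finite memory on moderately conditioned covariance matrices.

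Section~\ref{sec:model} fixes the model. Section~\ref{sec:design} contains the bound for rules with few parameters and its sharpness. Algorithms follow in Section~\ref{sec:algorithms}, and rules with finite memory are treated in Section~\ref{sec:bits}. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are collected in the Appendix.

\section{Model Specification}
\label{sec:model}

The responses follow the model $Y_i=\f(X_i)^\top\beta+\varepsilon_i$ with $\f(x)=(1,x^\top)^\top$. The errors are centered, uncorrelated, homoscedastic, and independent of the covariates. The covariates $X_i$ are independent with distribution $\mathcal N_d(0,\Sigma)$, where $d\geq2$ and $\Sigma$ is positive definite. A known mean can be subtracted beforehand, and we do not charge for this.

An acceptance function is a measurable map $\varphi:\R^d\to[0,1]$. It selects a unit at $x$ with probability $\varphi(x)$ and defines the subsampling design $\xi$ with density $\varphi f_X$, where $f_X$ is the density of $X_i$. The proportion of $\xi$ is $\alpha=\E[\varphi(X_i)]$, and its information matrix is $\M(\xi)=\E[\varphi(X_i)\f(X_i)\f(X_i)^\top]$. For $\alpha>0$, we compare $\xi$ with uniform random subsampling of the same proportion through
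\[
\gain(\xi)=\frac{\det\M(\xi)}{\det\M(\xi_{\mathrm{unif}})}=\frac{\det\M(\xi)}{\alpha^{d+1}\det\Sigma}\,.
\]

Let $W_r$ be $\chi^2$-distributed with $r$ degrees of freedom, and let $\chi^2_{r,1-\alpha}$ be its $(1-\alpha)$-quantile. For $0<\alpha<1$, put
\[
G_r(\alpha)=\Big(\frac1r\E\big[W_r\mid W_r\geq\chi^2_{r,1-\alpha}\big]\Big)^r .
\]
By \citet[Section~3]{gs}, the $D$-optimal design accepts $x$ when $x^\top\Sigma^{-1}x\geq\chi^2_{d,1-\alpha}$, and its gain is $G_d(\alpha)$. Their $D_{\mathrm{slope}}$-efficiency is therefore
\[
\eff(\xi)=\big(\gain(\xi)/G_d(\alpha)\big)^{1/d}.
\]
If the Mahalanobis rule is applied to the first $r$ covariates only, its gain in the full model is $G_r(\alpha)$ for every $\Sigma$. Write $\ell=\ln(1/\alpha)$. The tail of the $\chi^2$-distribution and the Central Limit Theorem give
\begin{equation}
\label{eq:asymptotics}
G_r(\alpha)\sim(2\ell/r)^r\quad(\alpha\to0),\qquad
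\ln G_r(\alpha)\sim c_\alpha\sqrt r\quad(r\to\infty).
\end{equation}
Here $c_\alpha=\exp(-u^2/2)/(\alpha\sqrt\pi)$, where $u$ is the standard normal $(1-\alpha)$-quantile.

\section{Subsampling Designs with Few Parameters}
\label{sec:design}

\subsection{General Case}

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. An \emph{$s$-parameter rule} is a semialgebraic map
\[
\varphi:\R^d\times\R^s\to[0,1].
\]
The user, who knows $\Sigma$ and $\alpha$, chooses $\theta\in\R^s$ and applies the acceptance function $\varphi(\cdot,\theta)$. We do not restrict how $\theta$ is chosen, nor the number and the degrees of the polynomials. Some regularity is needed, as otherwise the digits of one real number could encode all of $\Sigma$.

The Mahalanobis rule has $d(d+1)/2$ parameters. The simplified method accepts $x$ when $\sum_j\theta_jx_j^2\geq1$, and the threshold version of IBOSS accepts $x$ when $|x_j|\geq\theta_j$ for some $j$. Both have $d$ parameters. The definition also covers banded and low-rank quadratic forms, decision trees, and ReLU networks. A choice among finitely many $s$-parameter rules is again an $s$-parameter rule, because $\R^s$ contains any finite number of disjoint semialgebraic copies of itself.

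Let $\gain(\varphi,\Sigma,\alpha)$ be the supremum of the gain over those $\theta$ for which $\varphi(\cdot,\theta)$ has proportion $\alpha$ under $\Sigma$. It is set to zero if there is no such $\theta$. The best gain and efficiency that $s$ parameters can guarantee are
\[
\gain^*(s,\alpha)=\sup_\varphi\,\inf_\Sigma\,\gain(\varphi,\Sigma,\alpha),\qquad
\eff^*(s,\alpha)=\big(\gain^*(s,\alpha)/G_d(\alpha)\big)^{1/d},
\]
where $\varphi$ ranges over all $s$-parameter rules and $\Sigma$ over all positive definite matrices. Define
\[
s_r=\big\lfloor (r+1)^2/4\big\rfloor,\qquad
r(s)=\max\{r\leq d:\ s_r\leq s\}=\min\big\{d,\lfloor\sqrt{4s+1}\rfloor-1\big\}.
\]

\begin{theorem}
\label{thm:bound}
For centered normal covariates and all $d\geq2$, $s\geq1$, and $0<\alpha<1$,
\[
\gain^*(s,\alpha)\leq G_{r(s)}(\alpha).
\]
\end{theorem}

The proof has three steps. Covariance matrices which receive the same $\theta$ typically form a set of codimension at most $s$. Along a suitable sequence of matrices, these sets come to resemble orbits of a group of triangular matrices, and the rule can be replaced by an invariant one. Finally, an invariant rule either has gain at most one or depends on at most $r(s)$ linear combinations of the covariates.

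\begin{example}[simplified method]
\label{ex:simplified}
Let $\Sigma$ have unit variances and common correlation $\rho$. In standardized principal components $z$, the simplified method thresholds
\[
(1+(d-1)\rho)z_1^2+(1-\rho)(z_2^2+\dots+z_d^2).
\]
As $\rho\to1$, its acceptance function tends almost everywhere to the indicator of $\{z_1^2\geq\chi^2_{1,1-\alpha}\}$, and its gain tends to $G_1(\alpha)$. Its guarantee is thus no better than that of a one-parameter rule.
\end{example}

\subsection{Small Subsampling Proportions}

The Mahalanobis rule on $r$ covariates needs $r(r+1)/2$ parameters, about twice $s_r$. We now show that $s_r$ parameters give asymptotically the same gain.

Let $2\leq r\leq d$, let $\Sigma=TT^\top$ with $T$ lower triangular, and put $z=T^{-1}x$. Define
\begin{equation}
\label{eq:Q}
Q(x)=\sum_{j=1}^r z_jz_{r+1-j}=\sum_{i\leq j,\ i+j\leq r+1}\theta_{ij}x_ix_j .
\end{equation}
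The second representation holds because $z_j$ involves only $x_1,\dots,x_j$. It has $r+(r-2)+\dots=s_r$ coefficients. For every $\Sigma$, the variable $Q(X_i)$ is the difference of independent $\chi^2$-variables with $r_+=\lceil r/2\rceil$ and $r_-=\lfloor r/2\rfloor$ degrees of freedom. Hence the thresholds $q_-<q_+$ given by
\begin{equation}
\label{eq:thresholds}
\Prob(Q(X_i)\leq q_-)=\alpha r_-/r,\qquad \Prob(Q(X_i)\geq q_+)=\alpha r_+/r
\end{equation}
do not depend on $\Sigma$. The \emph{hyperboloid rule} accepts $x$ unless $q_-<Q(x)<q_+$.

\begin{theorem}
\label{thm:hyperboloid}
The hyperboloid rule is an $s_r$-parameter rule of proportion $\alpha$. Its gain does not depend on $\Sigma$ and equals $(1-o(1))G_r(\alpha)$ for fixed $r$ as $\alpha\to0$.
\end{theorem}

For $r=1$, the Mahalanobis rule on one covariate serves the same purpose. Together with Theorem~\ref{thm:bound} and \eqref{eq:asymptotics}, this determines the best guarantee for every $s$.

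\begin{corollary}
\label{cor:threshold}
Fix $d\geq2$ and $s\geq1$, and let $r=r(s)$. As $\alpha\to0$,
\[
\eff^*(s,\alpha)\sim d\,r^{-r/d}\,\big(2\ln(1/\alpha)\big)^{r/d-1}.
\]
In particular, $\eff^*(s,\alpha)\to1$ if $s\geq\lfloor(d+1)^2/4\rfloor$, and $\eff^*(s,\alpha)\to0$ otherwise.
\end{corollary}

In the dimension $d=50$ of the simulations in \cite{gs}, the Mahalanobis rule has $1275$ parameters and the threshold is $650$. With the $50$ parameters of the simplified method, $r(s)=13$.

\begin{example}[four covariates]
Let $d=r=4$, so that $s_r=6$. Then $Q(X_i)$ is the difference of two independent exponential variables with mean $2$, whose sum is $\|z\|^2$. The absolute difference is exponential with mean $2$ and is independent of the minimum, which has mean $1$. Thus $q_\pm=\pm2\ell$, and the mean of $\|z\|^2$ over the accepted units is $2\ell+4$. By symmetry, the gain is $(1+\ell/2)^4$. For every $\Sigma$, the efficiency is about $0.85$ at $\alpha=10^{-2}$ and $0.87$ at $\alpha=10^{-4}$. Since $r(5)=3$, no rule with five parameters can guarantee more than $0.80$ and $0.73$, respectively.
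\end{example}

\subsection{Fixed Subsampling Proportion}

For fixed $\alpha$, we compare Theorem~\ref{thm:bound} with the Mahalanobis rule on $r_0$ covariates, where $r_0$ is maximal with $r_0(r_0+1)/2\leq s$. Since $r_0\sim\sqrt{2s}$ and $r_0\leq r(s)\leq2\sqrt s$, equation~\eqref{eq:asymptotics} yields the following.

\begin{corollary}
\label{cor:fixed}
Fix $0<\alpha<1$, and let $s\to\infty$ with $s\leq d(d+1)/2$. Then
\[
(1-o(1))\,c_\alpha(2s)^{1/4}\leq\ln\gain^*(s,\alpha)\leq(1+o(1))\,c_\alpha(4s)^{1/4}.
\]
\end{corollary}

The $D$-optimal design increases the log-determinant by about $c_\alpha\sqrt d$. With order $d$ parameters, the best guaranteed increase is of order $d^{1/4}$. Guaranteeing any fixed fraction of the optimal increase requires order $d^2$ parameters.

\section{Subsampling Algorithms}
\label{sec:algorithms}

Algorithm~\ref{alg:hyperboloid} implements the hyperboloid rule. After a preprocessing step which does not depend on the data size $n$, it decides on each unit separately.

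\begin{algorithm}[ht]
\caption{Subsample selection by the hyperboloid rule}
\label{alg:hyperboloid}
\KwData{Covariate vectors of $n$ units, covariance matrix $\Sigma$, proportion $\alpha$, integer $2\leq r\leq d$.}
Step 1: Compute the $s_r$ coefficients in \eqref{eq:Q} and the thresholds in \eqref{eq:thresholds}\;
Step 2: For each unit, evaluate $Q(x)$ at its covariate vector $x$\;
Step 3: Keep the unit if $Q(x)\leq q_-$ or $Q(x)\geq q_+$\;
\end{algorithm}

Theorem~\ref{thm:bound} also limits the size of any circuit that could replace Steps~2 and~3. Consider circuits with at most $m$ binary gates, each an arithmetic operation or a comparison, whose layout and real constants may depend on $\Sigma$. There are finitely many layouts, and each has at most $2m$ constants, so together they form a $2m$-parameter rule. For fixed $\alpha$, circuits of size $O(d)$ can therefore guarantee an increase in log-determinant of only $O(d^{1/4})$.

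In Corollary~\ref{cor:threshold}, the worst case over $\Sigma$ is taken before the limit in $\alpha$. This order matters. Consider the $d$-parameter \emph{scanning rule}, which finds the first $j$ with $|x_j|>1$ and accepts $x$ if such a $j$ exists and $|x_j|>\theta_j$.

\begin{theorem}
\label{thm:scanning}
Fix $d$ and $\Sigma$. For all sufficiently small $\alpha$, the parameters of the scanning rule can be chosen so that its proportion is $\alpha$, and so that its efficiency tends to one as $\alpha\to0$.
\end{theorem}

Thus $O(d)$ comparisons per unit give asymptotic optimality at each single covariance matrix. For $d\geq3$ we have $d<s_d$, and no $d$-parameter rule achieves this uniformly in $\Sigma$.

\section{Subsampling Designs with Finite Memory}
\label{sec:bits}

The covariance matrices in the proof of Theorem~\ref{thm:bound} are extremely ill-conditioned. The fourth root in Corollary~\ref{cor:fixed} is not caused by this, nor by the semialgebraic form of the rules. To show this, we consider a method which stores $b$ bits about $\Sigma$ and may use unlimited computation. Such a method is a list of at most $2^b$ acceptance functions.

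\begin{theorem}
\label{thm:bits}
There is an absolute constant $C$ with the following property. Let $9\leq b\leq d^2$, and consider any list of at most $2^b$ measurable acceptance functions on $\R^d$. Then there is a matrix $\Sigma$ with all eigenvalues in $[1,17d/\sqrt b]$ such that, under $\mathcal N_d(0,\Sigma)$, every design $\xi$ from the list with proportion $\alpha(\xi)>0$ satisfies
\[
\ln\gain(\xi)\leq C\,b^{1/4}/\alpha(\xi).
\]
\end{theorem}

The matrix comes from a factor model with $\lceil\sqrt b\rceil$ factors and random loadings. For $b=d$, its condition number is at most $17\sqrt d$.

For fixed $\alpha$ and $b/\ln d\to\infty$, the bound is sharp up to a factor of order $(\ln d)^{1/4}$. To see this, round the leading $r_0\times r_0$ block of $\Sigma$ to multiples of $d^{-10}$. In the stated range of eigenvalues, $b$ bits suffice for some $r_0$ of order $\sqrt{b/\ln d}$. The Mahalanobis rule for the rounded block differs from the exact one on a set of probability $O(d^{-8})$. This changes the entries of the information matrix in the coordinates $z$ by $O(d^{-4})$. The resulting design has proportion $\alpha+o(1)$ and $\ln\gain\sim c_\alpha\sqrt{r_0}$.

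\section{Discussion}
\label{sec:discussion}

For normal covariates, the simplified method of \cite{gs} can be improved without storing more numbers. However, no semialgebraic rule with $O(d)$ parameters guarantees a fixed fraction of the optimal increase in log-determinant when $\alpha$ is fixed and $d$ grows. In the other direction, about half of the parameters of the optimal rule can be dropped without asymptotic loss when $d$ is fixed and $\alpha\to0$.

The results concern continuous designs, in which each decision depends only on the unit and on the stored parameters. They are not lower bounds on the running time of methods which store all of $\Sigma$ and screen units or process them in batches. The limit in Theorem~\ref{thm:hyperboloid} is approached slowly, and we make no claim for the hyperboloid rule when $r$ is large compared with $\ln(1/\alpha)$. We have not closed the gap of $2^{1/4}$ in Corollary~\ref{cor:fixed} or the logarithmic gap in Section~\ref{sec:bits}.

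\appendix

\section{Technical Details}

We use the following facts on semialgebraic sets and maps, see \citet[Chapters~2--7]{vdd}. They are closed under first-order definitions. A semialgebraic map on an open set is twice continuously differentiable outside a closed semialgebraic set with empty interior. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic family of sets has finite VC dimension.

Let $\G$ be the group of lower triangular $d\times d$ matrices with positive diagonal, and let $\lieg$ be the space of all lower triangular matrices. Let $\Psi$ be the set of acceptance functions modulo null sets. It is convex, compact, and metrizable in the weak$^*$ topology of $L^\infty(\R^d)$. For $Z\sim\mathcal N_d(0,I)$ and $\psi\in\Psi$, put $\M(\psi)=\E[\psi(Z)\f(Z)\f(Z)^\top]$, so that $0\leq\M(\psi)\leq I$. If $\Sigma=TT^\top$ and $\psi(z)=\varphi(Tz)$, then the design of $\varphi$ has proportion $a=\E[\psi(Z)]$ and gain
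\[
\gain(\psi)=\det\M(\psi)/a^{d+1}.
\]

\begin{lemma}
\label{lem:elementary}
Let $\psi\in\Psi$ have proportion $a>0$. Then
\begin{equation}
\label{eq:trace}
a\ln\gain(\psi)\leq\E[(\|Z\|^2-d)\psi(Z)]=\frac{\mathrm d}{\mathrm dc}\E[\psi(cZ)]\Big|_{c=1}.
\end{equation}
If $a<1$ and $\psi$ is a function of at most $r$ linear forms, $1\leq r\leq d$, then $\gain(\psi)\leq G_r(a)$.
\end{lemma}

\begin{proof}
The inequality in \eqref{eq:trace} is $\ln\det A\leq\operatorname{tr}(A-I)$ for $A=\M(\psi)/a$. The equality follows by differentiating the density of $cZ$. For the last claim, rotate so that $\psi$ depends only on $z_1,\dots,z_r$. Then $\M(\psi)$ is block diagonal. One block is $aI_{d-r}$, and the other is the information matrix of a design in dimension $r$, whose gain is at most $G_r(a)$.
\end{proof}

We next describe the unfavorable covariance matrices. List the $N=d(d+1)/2$ entries of $T\in\G$ row by row, moving left from the diagonal:
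\[
(t_1,\dots,t_N)=(T_{11},T_{22},T_{21},T_{33},T_{32},T_{31},\dots).
\]
For integers $m\geq2$, let
\[
\Omega_m=\{T\in\G:\ t_1>m,\ \ t_{l+1}>t_l^{\,m}\text{ for }1\leq l<N\}.
\]
These sets are nonempty, open, and decreasing in $m$. The following lemma is an explicit form of the translation-invariant types known for torsion-free definable groups \citep{conversano}.

\begin{lemma}
\label{lem:remote}
\begin{enumerate}
\item[(a)] A semialgebraic subset of $\G$ either contains $\Omega_m$ for all large $m$ or is disjoint from $\Omega_m$ for all large $m$.
\item[(b)] If $F$ is a bounded semialgebraic function on some $\Omega_{m_0}$, there is a constant $F_\infty$ with $\sup_{\Omega_m}|F-F_\infty|\to0$.
\item[(c)] For every compact $K\subset\G$ and every $m$, we have $\Omega_nK\subset\Omega_m$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a nonzero polynomial of degree $\delta<m$. Order its monomials lexicographically, comparing the exponents of $t_N$ first. Consider a monomial other than the leading one, and let $l$ be the largest index at which their exponents differ. On $\Omega_m$, its ratio to the leading monomial is at most $t_{l-1}^\delta/t_l\leq1/m$, with $t_0=1$. Hence the polynomial has constant nonzero sign on $\Omega_m$ for large $m$. Apply this to the polynomials defining the set.

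(b) The intervals $[\inf_{\Omega_m}F,\sup_{\Omega_m}F]$ are nested. If their intersection had an interior point $c$, the set $\{F>c\}$ would contradict (a).

(c) For $T\in\Omega_n$, $h\in K$, and $j\leq i$,
\[
(Th)_{ij}=T_{ij}\Big(h_{jj}+\sum_{j<l\leq i}h_{lj}T_{il}/T_{ij}\Big),
\]
where $0<T_{il}/T_{ij}\leq1/n$. For large $n$, the entries $t_l'$ of $Th$ thus satisfy $t_l/c\leq t_l'\leq ct_l$, with $c\geq1$ depending only on $K$. This gives $Th\in\Omega_m$ once $n\geq cm$ and $n^{n-m}\geq c^{m+1}$.
\end{proof}

For $h\in\G$, write $(\psi\circ h)(z)=\psi(hz)$. The \emph{stabilizer} of $\psi\in\Psi$ is $\{h\in\G:\psi\circ h=\psi\}$. It is a closed subgroup, because $h\mapsto\psi\circ h$ is weak$^*$ continuous. The next proof combines the idea of \cite{peterzil}, that a definable set gives rise to a subgroup at infinity, with the averaging argument of Hunt and Stein \citep[Chapter~8]{lehmann}.

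\begin{lemma}
\label{lem:invariant}
Let $\varphi$ be an $s$-parameter rule, let $\theta:\G\to\R^s$ be semialgebraic, and put $\psi_T(z)=\varphi(Tz,\theta(T))$. Suppose that $\M(\psi_T)$ lies in a closed convex set $\C$ for all $T\in\G$. Then there is $\bar\psi\in\Psi$ with $\M(\bar\psi)\in\C$ whose stabilizer has codimension at most $s$ in $\G$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:remote}(a), there is $m$ such that $\theta$ is twice continuously differentiable on $\Omega_m$ and its derivative $D\theta$ has constant rank there. For $T\in\Omega_m$, let $\Pi_T$ be the orthogonal projection of $\lieg$, with the Frobenius inner product, onto
\[
\{A\in\lieg:\ D\theta(T)[TA]=0\}.
\]
This space has codimension at most $s$. The map $T\mapsto\Pi_T$ is bounded, semialgebraic, and continuously differentiable. By Lemma~\ref{lem:remote}(b), it has a limit $\Pi_\infty$. This limit is the orthogonal projection onto a subspace $\mathfrak a$ of codimension at most $s$. Let $H$ be the group generated by the matrices $e^A$, $A\in\mathfrak a$, and choose $T_n\in\Omega_n$ for each $n$.

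We claim that for every $g\in H$ there are $g_n\in\G$ with
\begin{equation}
\label{eq:fibre}
g_n\to g\quad\text{and}\quad\theta(T_ng_n)=\theta(T_n)\text{ for all large }n.
\end{equation}
This holds for $g=I$, so it suffices to pass from $g$ to $ge^A$ with $A\in\mathfrak a$. Consider the differential equation
\[
h_n'(u)=h_n(u)\,\Pi_{T_nh_n(u)}[A],\qquad h_n(0)=g_n,\qquad 0\leq u\leq1 .
\]
Since $\|\Pi_T[A]\|\leq\|A\|$, Gronwall's inequality bounds $h_n(u)$ and $h_n(u)^{-1}$ uniformly, as long as the solution exists. It therefore stays in a compact set $K\subset\G$ that does not depend on $n$. By Lemma~\ref{lem:remote}(c), $T_nK\subset\Omega_m$ for large $n$, and then the solution exists on $[0,1]$. By the definition of $\Pi_T$, the function $u\mapsto\theta(T_nh_n(u))$ is constant. By parts (b) and (c), $\Pi_{T_nh}[A]\to A$ uniformly in $h\in K$. Gronwall's inequality now gives $h_n(1)\to ge^A$, which proves the claim.

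Pass to a subsequence along which $\psi_{T_n}$ converges weak$^*$ to some $\psi$. For $g$ and $g_n$ as in \eqref{eq:fibre}, we have $\psi_{T_n}\circ g_n=\psi_{T_ng_n}$, and hence $\M(\psi_{T_n}\circ g_n)\in\C$. For every $\chi\in\Psi$,
\[
\M(\chi\circ g)=\int\chi(y)\,\f(g^{-1}y)\f(g^{-1}y)^\top\frac{f_Z(g^{-1}y)}{\det g}\,\mathrm dy,
\]
where the factor multiplying $\chi$ depends continuously on $g$ in $L^1$. It follows that $\M(\psi\circ g)\in\C$ for all $g\in H$.

Thus $\{\chi\in\Psi:\M(\chi\circ g)\in\C\text{ for all }g\in H\}$ is nonempty, compact, and convex. The group $H$ acts on it by continuous affine maps, and $H$ is solvable as a subgroup of $\G$. The Markov--Kakutani theorem, applied successively along the derived series, gives a fixed point $\bar\psi$. The Lie algebra of its stabilizer contains $\mathfrak a$.
\end{proof}

The number $s_r$ enters through the next lemma. Its last step uses the standard device of counting dimensions by leading monomials, see e.\,g.\ \cite{kaveh}.

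\begin{lemma}
\label{lem:count}
Let $\psi\in\Psi$ have stabilizer $H$ with Lie algebra $\lieh\subset\lieg$, and suppose that $I\notin\lieh$. Then $\psi$ is almost everywhere a function of $r$ linear forms, for some $r\leq d$ with $s_r\leq\codim\lieh$.
\end{lemma}

\begin{proof}
Let $\R(z)$ be the field of rational functions in $z_1,\dots,z_d$. Define
\begin{align*}
\mathcal U&=\{u\in\R(z)^d:\ u(z)^\top Az\text{ is constant for every }A\in\lieh\oplus\R I\},\\
\mathcal W&=\{w\in\R^d:\ u^\top w=0\text{ for all }u\in\mathcal U\},
\end{align*}
and $r=d-\dim\mathcal W$.

\emph{Step 1: $\psi$ is invariant under translations by $\mathcal W$.}
Let $\mathcal V$ be the span over $\R(z)$ of the vectors $Az$, $A\in\lieh$, and let $\mathcal W'=\mathcal V\cap\R^d$. Suppose that $u\in\R(z)^d$ annihilates $\mathcal V$. If $u^\top z=0$, then $u\in\mathcal U$. Otherwise $u/(u^\top z)\in\mathcal U$. In both cases $u$ annihilates $\mathcal W$. Hence $\mathcal W\subset\mathcal W'$. Moreover, $\mathcal W'$ is $H$-invariant: if $w=\sum_lc_l(z)A_lz$ and $h\in H$, then $hw=\sum_lc_l(h^{-1}z)\,hA_lh^{-1}z$.

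Clear denominators for a basis of $\mathcal W'$ and take a homogeneous component. This gives a homogeneous polynomial $P\neq0$ such that, for every $w\in\mathcal W'$, the vector $P(z)w$ is a polynomial combination of the $Az$, $A\in\lieh$. Differentiating $\psi\circ e^{tA}=\psi$ shows that $(Az)^\top\nabla\psi=0$ in the sense of distributions. Hence $P\,\partial_w\psi=0$ for $w\in\mathcal W'$.

It remains to control jumps of $\psi$ across $\{P=0\}$. Let $\mathcal S$ be the union of the supports of the distributions $\partial_w\psi$, $w\in\mathcal W'$. Then $P$ vanishes on $\mathcal S$. Since $\psi$ and $\mathcal W'$ are $H$-invariant, so is $\mathcal S$. Thus all polynomials $P\circ h$, $h\in H$, vanish on $\mathcal S$. Let $P_0$ be their greatest common divisor, which is homogeneous. Composition with an element of $H$ permutes these polynomials, and so multiplies $P_0$ by a constant. By differentiation and Euler's identity, $\nabla P_0/P_0\in\mathcal U$. Consequently, $\partial_wP_0=0$ for all $w\in\mathcal W$.

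The polynomials $(P\circ h)/P_0$ have no common factor, so their common real zero set $\mathcal S_0$ has dimension at most $d-2$. For $w\in\mathcal W$, the set $\{P_0=0\}\cup\overline{\mathcal S_0+\R w}$ is therefore a closed null set. It contains $\mathcal S$ and is a union of lines parallel to $w$. On its complement, $\partial_w\psi=0$. Hence $\psi(\cdot+w)=\psi$ almost everywhere, and $\psi$ is a function of $r$ linear forms.

\emph{Step 2: $\codim\lieh\geq s_r$.}
We may assume $r\geq1$. Choose $u_1,\dots,u_k\in\mathcal U$ whose common kernel in $\R^d$ is $\mathcal W$, and let $B(z)$ be a common denominator. With new variables $y_1,\dots,y_k$, define linear maps from $\R^d$ and $\lieg$ to $\R[z,y]$ by
\[
\Lambda(w)=B\sum_{l=1}^ky_l\,u_l^\top w,\qquad\Phi(A)=B\sum_{l=1}^ky_l\,u_l^\top Az .
\]
The map $\Lambda$ has rank $r$. The map $\Phi$ sends $\lieh\oplus\R I$ into the $k$-dimensional space $\mathcal B$ spanned by $By_1,\dots,By_k$. Therefore
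\begin{equation}
\label{eq:codim}
\codim\lieh-1\geq\dim(\Phi(\lieg)+\mathcal B)-k .
\end{equation}
Fix a monomial order. The dimension of a finite-dimensional space of polynomials equals the number of distinct leading monomials of its nonzero elements. Call the $k$ leading monomials of $\mathcal B$ exceptional. The right hand side of \eqref{eq:codim} is at least the number of nonexceptional leading monomials of $\Phi(\lieg)$.

Let $\tau=\lceil r/2\rceil$. For $t=1,\dots,\tau$, the span of the unit vectors $e_{r+1-t},\dots,e_d$ has codimension $r-t$, so its image under $\Lambda$ has dimension at least $t$. We can thus choose $w_t$ in this span, successively, so that the $\Lambda(w_t)$ are nonzero and have distinct leading monomials $m_t$. For $j\leq r+1-t$, the matrix $w_te_j^\top$ is lower triangular, and $\Phi(w_te_j^\top)=z_j\Lambda(w_t)$. Hence
\[
\mathcal M_t=\{z_jm_t:\ 1\leq j\leq r+1-t\}
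\]
consists of leading monomials of $\Phi(\lieg)$.

Each $m_t$ contains exactly one of the variables $y_l$. Sort the indices $t$ according to this variable into nonempty classes of sizes $\tau_1,\dots,\tau_c$. Sets $\mathcal M_t$ from different classes are disjoint. Two sets $\mathcal M_t$ and $\mathcal M_{t'}$ from the same class share at most one element, since a common element must be the least common multiple of $m_t$ and $m_{t'}$. The union over a class contains at most one exceptional monomial. As $\binom\tau2-\sum_i\binom{\tau_i}2=\sum_{i<i'}\tau_i\tau_{i'}\geq c-1$, the number of nonexceptional monomials is at least
\[
\sum_{t=1}^\tau(r+1-t)-\sum_{i=1}^c\Big(\binom{\tau_i}2+1\Big)
\geq\sum_{t=1}^\tau(r+1-t)-\binom\tau2-1=\tau(r+1-\tau)-1 .
\]
This equals $s_r-1$, and \eqref{eq:codim} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $r=r(s)$, and suppose that an $s$-parameter rule satisfies $\inf_\Sigma\gain(\varphi,\Sigma,\alpha)>v>G_r(\alpha)$. Let $\C$ be the set of positive semidefinite $(d+1)\times(d+1)$ matrices with upper left entry $\alpha$ and determinant at least $v\alpha^{d+1}$. For $\eta>0$, let $\C_\eta$ be its closed $\eta$-neighborhood in the Frobenius norm. These sets are closed, convex, and semialgebraic. Put $\psi_{T,\theta}(z)=\varphi(Tz,\theta)$. By assumption, for every $T\in\G$ there is $\theta$ with $\M(\psi_{T,\theta})\in\C$.

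We first make the choice of $\theta$ semialgebraic. Each entry of $\psi_{T,\theta}(z)\f(z)\f(z)^\top$ defines a semialgebraic family of functions of $z$, indexed by $(T,\theta)$. This family is jointly Borel measurable, is a VC-subgraph class, and has the integrable envelope $1+\|z\|^2$. Such a class obeys the uniform Law of Large Numbers \citep[Theorems~2.4.3 and~2.6.7]{vdvw}. Hence there are finitely many points $z^{(1)},\dots,z^{(n)}$ such that
\[
\widehat\M(T,\theta)=\frac1n\sum_{i=1}^n\varphi(Tz^{(i)},\theta)\f(z^{(i)})\f(z^{(i)})^\top
\]
is within distance $\eta$ of $\M(\psi_{T,\theta})$ for all $(T,\theta)$. The sets $\{\theta:\widehat\M(T,\theta)\in\C_\eta\}$ are nonempty and form a semialgebraic family. A semialgebraic choice function $\theta(T)$ then satisfies $\M(\psi_{T,\theta(T)})\in\C_{2\eta}$ for all $T$.

Lemma~\ref{lem:invariant} gives $\bar\psi_\eta$ with $\M(\bar\psi_\eta)\in\C_{2\eta}$ whose stabilizer has codimension at most $s$. Its proportion $a_\eta$ is within $2\eta$ of $\alpha$, and so lies in $(0,1)$ for small $\eta$. If the Lie algebra of the stabilizer contains $I$, then $\bar\psi_\eta$ is invariant under positive scaling, and \eqref{eq:trace} gives $\gain(\bar\psi_\eta)\leq1\leq G_r(a_\eta)$. Otherwise, Lemmas~\ref{lem:count} and~\ref{lem:elementary} give $\gain(\bar\psi_\eta)\leq G_r(a_\eta)$.

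The matrices $\M(\bar\psi_\eta)$ are bounded, so they have a limit point in $\C$ as $\eta\to0$. By the continuity of $G_r$, its determinant is at most $G_r(\alpha)\alpha^{d+1}<v\alpha^{d+1}$. This contradicts the definition of $\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyperboloid}]
The number of parameters and the proportion follow from \eqref{eq:Q} and \eqref{eq:thresholds}. In the coordinates $z$, the acceptance function $\psi$ does not depend on $\Sigma$, so neither does the gain.

Pass to the orthonormal coordinates $(z_j\pm z_{r+1-j})/\sqrt2$ for $j\leq r/2$, keeping the remaining coordinates. Then $Q=\|U\|^2-\|V\|^2$ with independent standard normal vectors $U\in\R^{r_+}$ and $V\in\R^{r_-}$. The rule is invariant under orthogonal transformations of $U$ and of $V$. Hence
\[
\M(\psi)=\diag(\alpha,\lambda_+I_{r_+},\lambda_-I_{r_-},\alpha I_{d-r})
\]
in these coordinates. From
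\[
\alpha\geq\Prob(Q\geq q_+)\geq\Prob(U_1^2\geq q_++1)\Prob(\|V\|^2\leq1)
\]
we obtain $q_+\geq(2-o(1))\ell$. In the same way, $-q_-\geq(2-o(1))\ell$. Further,
\[
r_+\lambda_+=\E[\|U\|^2\psi]\geq q_+\Prob(Q\geq q_+)=q_+\alpha r_+/r,
\]
and likewise $r_-\lambda_-\geq-q_-\alpha r_-/r$. The gain is thus at least $(1-o(1))(2\ell/r)^r$. It is at most $G_r(\alpha)$ by Lemma~\ref{lem:elementary}, and the result follows from \eqref{eq:asymptotics}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scanning}]
Write $X=TZ$ with $T\in\G$, and let subscripts denote coordinates. Constants may depend on $d$ and $\Sigma$. For $\theta_j\geq1$, the acceptance event is the disjoint union of the events
\[
B_j=\{|X_i|\leq1\text{ for }i<j,\ |X_j|>\theta_j\}.
\]
For small $\alpha$, choose $\theta_j\geq1$ with $\Prob(B_j)=\alpha/d$.

When $|X_i|\leq1$ for all $i<j$, the variables $Z_1,\dots,Z_{j-1}$ are bounded and $X_j=T_{jj}Z_j+O(1)$. Hence $\alpha/d\geq c\Prob(|Z_j|>\theta_j/T_{jj}+c')$ for positive constants $c,c'$. It follows that $\theta_j/T_{jj}\geq(1-o(1))\sqrt{2\ell}$, and so $Z_j^2\geq(2-o(1))\ell$ on $B_j$. For $i\neq j$, we have $\E[Z_i^2\mid B_j]=O(1)$, since $Z_i$ is either bounded on $B_j$ or independent of it.

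For a unit vector $v$ and $0<\varepsilon<1$,
\[
(v^\top Z)^2\geq(1-\varepsilon)v_j^2Z_j^2-\varepsilon^{-1}\sum_{i\neq j}Z_i^2 .
\]
Take expectations given $B_j$, average over $j$, and put $\varepsilon=\ell^{-1/2}$. The second moment matrix of $Z$ given acceptance is then at least $(1-o(1))(2\ell/d)I$. The first moments vanish by symmetry. The gain is therefore at least $(1-o(1))(2\ell/d)^d\sim G_d(\alpha)$.
\end{proof}

For the last proof, let $P_t=e^{tL}$ be the Ornstein--Uhlenbeck semigroup, with generator $L=\Delta-x^\top\nabla$. By \citet[Corollary~3.2]{lp}, see also \citet[Proposition~3]{cd}, it extends to an analytic semigroup of contractions on $L^p$ of the standard normal distribution, $1<p<\infty$, in the sector $|\arg t|<\arccos|1-2/p|$. The sine of this angle is $2\sqrt{p-1}/p$. Cauchy's estimate thus gives
\begin{equation}
\label{eq:analytic}
\|LP_t\|_{p\to p}\leq\frac{p}{2t\sqrt{p-1}}\leq\frac{\sqrt p}{t}\,,\qquad p\geq2,\ t>0,
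\end{equation}
in every dimension. We also use the basic properties of the sub-Gaussian norm $\sup_{p\geq2}\|\cdot\|_p/\sqrt p$ \citep[Sections~2.5 and~2.6]{vershynin}.

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Let $r=\lceil\sqrt b\rceil$, so that $3\leq r\leq d$. Let $V$ be a $d\times r$ matrix of independent standard normal entries, and put $\Sigma=I+VV^\top/r$. With probability at least $1-2e^{-2}>1/2$, its operator norm satisfies $\|V\|\leq\sqrt d+\sqrt r+2\leq4\sqrt d$, by Gaussian concentration and $\E\|V\|\leq\sqrt d+\sqrt r$ \citep[Section~7.3]{vershynin}. The eigenvalues of $\Sigma$ then lie in $[1,17d/\sqrt b]$.

Given $V$, represent the covariates as $X=w+Z$ with $w=VU/\sqrt r$, where $U\sim\mathcal N_r(0,I)$ is independent of $Z$. Put $v=\|U\|^2/r$. Fix an acceptance function $\varphi$ with design $\xi$. Let $F(x)=\E[\varphi(x+Z)]$, which takes values in $[0,1]$ and has bounded derivatives. Define
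\[
R(v,x)=\Delta F(x)-x^\top\nabla F(x)/v .
\]
By \eqref{eq:trace}, $\alpha(\xi)\ln\gain(\xi)$ is at most the derivative of $\E[\varphi(cX)\mid V]$ at $c=1$. We compute it from the density of $(cU,cZ)$ and use $\E[(\|Z\|^2-d)\varphi(x+Z)]=\Delta F(x)$. This gives
\begin{equation}
\label{eq:three}
\alpha(\xi)\ln\gain(\xi)\leq\E_U[(\|U\|^2-r)F(w)]+\E_U[w^\top\nabla F(w)/v]+\E_U[R(v,w)].
\end{equation}

The first term is at most $\sqrt{2r}$. For the second term, note that $w^\top\nabla F(w)=U^\top\nabla_U\{F(VU/\sqrt r)\}$, and that $u/\|u\|^2$ has divergence $(r-2)/\|u\|^2$. Gaussian integration by parts, which is valid for $r\geq3$, shows that this term equals
\[
r\,\E_U\Big[\Big(1-\frac{r-2}{\|U\|^2}\Big)F(w)\Big]\leq\frac r{r-2}\E|W_{r-2}-(r-2)|\leq\sqrt{6r}.
\]
Here we used the relation $f_{\chi^2_r}(x)/x=f_{\chi^2_{r-2}}(x)/(r-2)$ between the densities.

Denote the third term by $D_\varphi(V)$. Fix $v>0$, and put $t=\frac12\ln(1+1/v)$ and $\varphi_v(x)=\varphi(\sqrt{1+v}\,x)$. Mehler's formula gives $P_t\varphi_v(x)=F(\sqrt v\,x)$, so that
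\[
R(v,\sqrt v\,x)=v^{-1}LP_t\varphi_v(x).
\]
At a standard normal argument $x$, this has mean zero. By \eqref{eq:analytic}, its sub-Gaussian norm is at most $1/(vt)\leq2(1+1/v)$.

Let $O$ be a uniformly distributed orthogonal $r\times r$ matrix, independent of $v$ and $V$. For each $j$, the vector $\sqrt{rv}\,Oe_j$ has the distribution of $U$. Hence
\[
D_\varphi(V)=\E_{v,O}\Big[\frac1r\sum_{j=1}^rR(v,\sqrt v\,VOe_j)\Big].
\]
For fixed $v$ and $O$, the vectors $VOe_1,\dots,VOe_r$ are independent and standard normal. The average in brackets therefore has sub-Gaussian norm at most $C_1(1+1/v)/\sqrt r$, with an absolute constant $C_1$. Since $\E[1/v]=r/(r-2)\leq3$, Minkowski's inequality bounds the sub-Gaussian norm of $D_\varphi(V)$ by $4C_1/\sqrt r$.

By a union bound over the list, with probability at least $1/2$ all $D_\varphi(V)$ are at most $C_2\sqrt{b/r}\leq C_2b^{1/4}$, where $C_2$ is absolute. Some $V$ satisfies both this bound and the bound on $\|V\|$. For this $V$, inequality~\eqref{eq:three} proves the theorem.
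\end{proof}

\end{document}
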